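# How Many Seed Sets Does an Influence Portfolio Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A viral marketing campaign can hedge against a small cascade by dividing its effort among several seed sets. Ohsaka and Yoshida proposed choosing such a portfolio by its conditional value at risk (CVaR). We determine how many seed sets this requires in the independent cascade model. For digraphs on $n$ vertices, seed sets of size $k$, and any fixed significance level, the best portfolio of $m$ sets retains a $\Theta(\min\{1,(mk)^3/n\})$ fraction of the optimal CVaR in the worst case. Moreover, $O(\epsilon^{-2}\lceil n^{1/3}/k\rceil)$ sets always retain a $1-\epsilon$ fraction. Our proof also yields a polynomial-time $O(1+n/k^3)$-approximation for the CVaR of a single seed set. For $k=\Theta(n^a)$ with $0<a<1/3$, improving this ratio by more than a polylogarithmic factor is NP-hard.

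## 1. INTRODUCTION

*Influence maximization* [12] asks for $k$ seed vertices of a social network that trigger the largest expected cascade. A large expectation may come from rare successes, so the chosen seeds may fail most of the time. Ohsaka and Yoshida [17] therefore evaluated a campaign by its *conditional value at risk* (CVaR), the mean over its worst $\alpha$-fraction of outcomes. They optimized this measure over *portfolios*, which are weighted combinations of seed sets.

A portfolio may use any of the $\binom nk$ seed sets, and each set that it uses is another campaign to organize. The portfolios in the experiments of [17] have at most 51 sets, and they usually beat the single-set baselines. It is natural to ask what happens on other networks. How many sets does a good portfolio need, and how much is lost by using fewer?

### 1.1 Our contributions

Fix $\alpha\in(0,1)$. Let $\gamma^*$ be the optimal CVaR, and let $\gamma_m$ be the optimal CVaR among portfolios of at most $m$ sets. We show that, for all $n$, $k$, and $m$,
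$$\inf_{\text{networks on } n \text{ vertices}}\ \frac{\gamma_m}{\gamma^*}=\Theta\Big(\min\Big\{1,\frac{(mk)^3}{n}\Big\}\Big)$$
(Theorems 5.1 and 6.1). The hidden constants depend only on $\alpha$. No assumption is made on degrees, edge probabilities, or the duration of the diffusion. In particular:

- **Portfolio size.** A constant fraction of $\gamma^*$ requires $\Theta(\lceil n^{1/3}/k\rceil)$ sets in the worst case. We also show that $O(\epsilon^{-2})$ times as many sets give $(1-\epsilon)\gamma^*$.
- **Benefit of diversification.** The largest factor by which a portfolio can beat every single seed set is $\Theta(1+n/k^3)$.

The proofs are algorithmic. For $m=1$, they give an $O(1+n/k^3)$-approximation for the CVaR of a single seed set (Theorem 4.1), and we prove a nearly matching hardness result (Theorem 6.2). We know of no earlier ratio for general networks that improves on the trivial $n/k$.

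The main idea is to pass through a slightly weaker network. Suppose that no $K$ seeds reliably reach $t$ vertices. We show that, after the log-odds of every edge are lowered by $O(1/K)$, no $K$ seeds reach more than $O(t)$ vertices even in expectation. In that network, whether a vertex is reached can be tested approximately by a short backward search, and these searches visit $O(nt/K)$ vertices in total. Restoring the original probabilities costs $O(1/K^2)$ relative entropy per visit. Hence, it adds only $O(t+nt/K^3)$ to the expected spread.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 constructs a single seed set with low risk, which Section 5 uses to build small portfolios. Section 6 shows that the bounds are tight, and Section 7 concludes.

## 2. RELATED WORK

The algorithm of Ohsaka and Yoshida [17] computes a portfolio with an additive guarantee. Wilder [22] obtained the factor $1-1/e$ for general monotone submodular objectives, and Soma and Yoshida [19] extended this to an online setting. These works control the error caused by using finitely many sets relative to the range of the objective, which here is $n$. A multiplicative guarantee then takes a number of sets polynomial in $n/\gamma^*$, and this ratio can be $n/k$. Our bound of $O(\lceil n^{1/3}/k\rceil)$ sets exploits the independence of the edges.

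For a single set, Maehara [14] ruled out any multiplicative approximation of CVaR for general stochastic submodular functions. Zhang *et al.* [23] studied quantiles of the cascade size, with an error that depends on how concentrated the cascades are. Sadeh *et al.* [18] and Spaeh *et al.* [20] proved variance and tail bounds for cascades that depend on the number of diffusion steps. Our main regime, $mk\ll n^{1/3}$, is one in which cascades need not be concentrated.

Our tools come from percolation theory and decision trees. Lemma 4.3 is a form of the inequality of O'Donnell, Saks, Schramm, and Servedio (OSSS) [16]. It was applied to percolation by Duminil-Copin *et al.* [8] and combined with random target sets by Hutchcroft [11]. Lemma 4.5 follows the differential-inequality method of Aizenman and Barsky [2] and is close in spirit to a comparison of Vanneuville [21]. Bounding the relative entropy of a search, as in Lemma 4.6, is an idea of Dewan and Muirhead [7]. Backward searches entered influence maximization through Borgs *et al.* [6]. We truncate these searches so that their cost depends only on *marginal* gains, which are small at optimal seed sets even if the network has hubs.

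The exponent $1/3$ also appears in the revealment bound of Benjamini *et al.* [4] for monotone Boolean functions.

## 3. PRELIMINARIES

Throughout, $\alpha\in(0,1)$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We write $A+v$ for $A\cup\{v\}$.

We use the following standard *averaging property*. If $h$ is nonnegative, monotone, and submodular, then a uniformly random $j$-subset of $A$ has expected value at least $(j/|A|)h(A)$.

**Lemma 3.1.** *Let $D$ maximize such a function $h$ over sets of size at most $K$. Then, $h(A+v)-h(A)\le h(D)/K$ for every $A\supseteq D$ and every $v$.*

*Proof.* Averaging gives $h(D+v)\le(1+1/K)h(D)$, and marginal gains decrease as the set grows. □

### 3.1 Conditional value at risk

The CVaR of a random variable $X$ is the average of its quantiles over $(0,\alpha)$. Equivalently [1, 3],
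$$\mathrm{CVaR}_\alpha(X)=\min\{\mathbf E[ZX] : 0\le Z\le 1/\alpha,\ \mathbf E[Z]=1\}.$$
Thus, CVaR is monotone, positively homogeneous, and at most the mean. Since $\mathbf E[Z^2]\le1/\alpha$, for $X'\ge0$ and any $X''$ we have
$$\mathrm{CVaR}_\alpha(X-X'-X'')\ge \mathrm{CVaR}_\alpha(X)-\frac{\mathbf E[X']}{\alpha}-\sqrt{\frac{\mathbf E[X''^2]}{\alpha}}.\tag{1}$$
If $X\ge0$ and $\Pr[X<t]\le\beta$, then $\mathrm{CVaR}_\alpha(X)\ge(1-\beta/\alpha)t$. If $\Pr[X\le t]\ge\alpha$, then $\mathrm{CVaR}_\alpha(X)\le t$.

### 3.2 The independent cascade model

A *network* is a digraph $G=(V,E)$ on $n$ vertices with edge probabilities $p_e$. Each edge is independently *live* with probability $p_e$, and $\omega_e$ is the indicator of this event. We write $A\to B$ if a live path, possibly of length zero, leads from $A$ to $B$. Define
$$U(A)=\{v:A\to v\},\quad R(A)=|U(A)|,\quad f(A)=\mathbf E[R(A)],\quad \mathrm{OPT}_K=\max_{|A|\le K}f(A).$$
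For every $\omega$, the function $R$ is monotone and submodular [12].

*Damping* by $s\in\mathbb R$ replaces each $p_e$ with $p_ee^{-s}/(1-p_e+p_ee^{-s})$. Successive dampings add, and damping preserves the support of $\omega$. We write $\Pr_s$, $\mathbf E_s$, $f_s$, and $\mathrm{OPT}^s_K$ for the damped network. Since $\Pr_s[\omega]$ is proportional to $\Pr[\omega]\exp(-s\sum_e\omega_e)$, every function $X$ of $\omega$ satisfies
$$\frac{\mathrm d}{\mathrm ds}\mathbf E_s[X]=-\sum_{e}\mathrm{Cov}_s(X,\omega_e).\tag{2}$$
If $X$ is increasing in $\omega$, then each of these covariances is nonnegative.

For $\theta>0$, let $u_\theta(x)=(1-e^{-\theta x})/\theta$, and let $u_0(x)=x$. Each $u_\theta$ is increasing and concave, so $A\mapsto\mathbf E_s[u_\theta(R(A))]$ is monotone and submodular.

### 3.3 Portfolios

Let $1\le k\le n$. A *portfolio* $\pi$ is a probability distribution over the $k$-subsets of $V$, and its *size* is the size of its support. Its return is $R(\pi)=\sum_S\pi_SR(S)$. As in [17], all the sets are evaluated on the same live edges.

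We let $\gamma^*$ be the maximum of $\mathrm{CVaR}_\alpha(R(\pi))$, and $\gamma_m$ the maximum over portfolios of size at most $m$. Note that $1\le\gamma_m\le\gamma^*\le\mathrm{OPT}_k$.

## 4. A SINGLE SEED SET WITH LOW RISK

In this section, we prove the following.

**Theorem 4.1.** *Let $1\le K\le n$, $L=\max\{K,\lceil n^{1/3}\rceil\}$, and $\delta\in(0,1)$. There is a set $A$ of size $K$ such that*
$$\mathrm{CVaR}_\alpha(R(A))\ge c\min\{1,K^3/n\}\,\mathrm{OPT}_L.$$
*Such a set can be found with probability at least $1-\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

With $K=k$, this is an $O(1+n/k^3)$-approximation to $\gamma_1$, and even to $\gamma^*$ and $\mathrm{OPT}_k$.

### 4.1 Truncated backward search

Fix a seed set $A$, a target set $\Gamma\subseteq V$, and $\eta\in(0,1)$. The search maintains a set $B$, initially $\Gamma$, and repeats the following steps.

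1. Let $M$ be the probability that $A\not\to\Gamma$, conditioned on the states of the edges examined so far. If $M\le\eta$, stop and output $1$.
2. If no unexamined edge enters $B$ from $V\setminus B$, stop and output $0$.
3. Examine the first such edge in a fixed order. If it is live, add its tail to $B$.

Let $g_\Gamma$ be the output. Let $W_\Gamma$ be the value of $B$ the last time that Step 1 finds $M>\eta$, with $W_\Gamma=\emptyset$ if this never happens. The search is used only in the analysis.

**Lemma 4.2.** *The following hold.*

*(a) $g_\Gamma\ge\mathbf 1[A\to\Gamma]$ on the support of $\omega$, and $\mathbf E[g_\Gamma]\le\Pr[A\to\Gamma]/(1-\eta)$.*

*(b) $\Pr[v\in W_\Gamma]\le\Pr[v\to\Gamma,\ A\not\to\Gamma]/\eta$ for every $v$.*

*(c) Every examined edge has its head in $W_\Gamma$, and at most $|W_\Gamma|$ examined edges are live.*

*Proof.* (a) If the output is $0$, then $B$ is the set of all vertices that reach $\Gamma$. Hence, $M\in\{0,1\}$, and $M>\eta$ forces $A\not\to\Gamma$. If the output is $1$, then the conditional probability of $A\to\Gamma$ is at least $1-\eta$.

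(b) If $v\in W_\Gamma$, consider the first execution of Step 1 with $v\in B$. At that time, $v\to\Gamma$ is certain and $A\not\to\Gamma$ has conditional probability greater than $\eta$.

(c) An edge is examined only when $M>\eta$, which gives the first claim. Each live examined edge adds a new vertex, and all these vertices except possibly the last belong to $W_\Gamma$. If any edge is examined, then $W_\Gamma$ also contains the nonempty set $\Gamma$. □

We include the proof of the form of the OSSS inequality that we need.

**Lemma 4.3 ([16]).** *Suppose that a deterministic search outputs $g\in\{0,1\}$ and examines each edge $e$ with probability $\delta_e$. For every increasing function $X$ of $\omega$,*
$$\mathrm{Cov}(X,g)\le\sum_e\delta_e\,\mathrm{Cov}(X,\omega_e).$$

*Proof.* Run the search on $\omega$, and let $\omega'$ be an independent copy of $\omega$. Obtain $\omega^t$ from $\omega$ by taking from $\omega'$ the states of the first $t$ examined edges, or of all examined edges if there are fewer. Given the first $t$ answers, $\omega^t$ has the original product distribution. Thus, $\omega^{|E|}$ is independent of $g$, and
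$$\mathrm{Cov}(X,g)=\mathbf E\big[g\,(X(\omega^0)-X(\omega^{|E|}))\big]\le\sum_t\mathbf E\big[\max\{X(\omega^{t-1})-X(\omega^t),0\}\big].$$
Condition on the first $t-1$ answers, and suppose that the next edge is $e$. Then, $\omega^t$ arises from $\omega^{t-1}$ by resampling $e$. The conditional mean of the $t$-th term is therefore $p_e(1-p_e)\mathbf E[X|_{\omega_e=1}-X|_{\omega_e=0}]$, which equals $\mathrm{Cov}(X,\omega_e)$. Summing over $t$ proves the claim. □

**Lemma 4.4.** *Let $\theta\ge0$, $\eta\in(0,1)$, $X=u_\theta(R(A))$, and $\Delta=\max_v\mathbf E[u_\theta(R(A+v))]-\mathbf E[X]$. Then,*
$$\mathbf E[X^2]\le\frac{\mathbf E[X]^2}{1-\eta}+\frac{\Delta}{\eta}\sum_e\mathrm{Cov}(X,\omega_e).$$

*Proof.* By continuity, we may assume that $\theta>0$. Put each vertex in $\Gamma$ with probability $1-e^{-\theta}$, independently of everything else. Then, $\Pr[A\to\Gamma\mid\omega]=\theta X$. Applying the same identity to $A+v$ gives $\Pr[v\to\Gamma,\ A\not\to\Gamma]\le\theta\Delta$.

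Averaging Lemma 4.2 over $\Gamma$, we obtain
$$\mathbf E[Xg_\Gamma]\ge\theta\,\mathbf E[X^2],\qquad \mathbf E[g_\Gamma]\le\frac{\theta\,\mathbf E[X]}{1-\eta},\qquad \Pr[e\text{ is examined}]\le\frac{\theta\Delta}{\eta}.$$
Now apply Lemma 4.3 for each fixed $\Gamma$, average over $\Gamma$, and divide by $\theta$. □

### 4.2 Damping and restoring the network

We first show that, if every seed set is risky, then slight damping makes every expected spread small.

**Lemma 4.5.** *Let $\theta>0$ and $\eta\in(0,1/2)$. Suppose that $\mathbf E[e^{-\theta R(A)}]\ge2\eta$ whenever $|A|\le K$. Then, for $s=1/(\eta^2K)$, we have $\mathrm{OPT}^s_K<1/(\eta\theta)$.*

*Proof.* For $x\in[0,1]$, define
$$\Phi(x)=\max_{|A|\le K}\mathbf E_{xs}\big[u_{(1-x)\theta}(R(A))\big],\qquad y(x)=\theta\,\Phi(x).$$
We have $y(0)\le1-2\eta$ and $\Phi(1)=\mathrm{OPT}_K^s$. The function $\Phi$ is positive, and it is Lipschitz because it is a maximum of finitely many smooth functions. At an interior point where it is differentiable, its derivative equals that of any function attaining the maximum.

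Fix such a point $x$ and a maximizer $A$. Write $X=u_{(1-x)\theta}(R(A))$ and $I=\sum_e\mathrm{Cov}_{xs}(X,\omega_e)\ge0$. The inequality $1-e^{-z}-ze^{-z}\le(1-e^{-z})^2$ gives $-\partial_\theta u_\theta\le u_\theta^2$. By (2), Lemma 4.4 in the damped network, and Lemma 3.1,
$$\Phi'\le\theta\,\mathbf E_{xs}[X^2]-sI\le\frac{\theta\Phi^2}{1-\eta}+\Big(\frac{y}{\eta K}-s\Big)I.$$
While $y\le1/\eta$, the last term is nonpositive, so $(1/y)'\ge-1/(1-\eta)$ almost everywhere. If $y$ reached $1/\eta$ for the first time at some $x\le1$, we would have
$$\eta=\frac1{y(x)}\ge\frac1{1-2\eta}-\frac1{1-\eta}>\eta,$$
a contradiction. Hence, $y(1)<1/\eta$. □

Next, we bound the gain from undoing the damping.

**Lemma 4.6.** *For every $S\subseteq V$, integer $K\ge1$, and $s\in[0,1]$,*
$$f(S)\le4f_s(S)+4\Big(1+\frac{ns^2}{K}\Big)\mathrm{OPT}^s_K.$$

*Proof.* Let $D$ attain $\mathrm{OPT}^s_K$, and let $A=S\cup D$. For each vertex $w$, consider the search with $\Gamma=\{w\}$ and $\eta=1/2$, where $M$ is computed in the damped network. Let $a_w=\mathbf E_s[g_w]$. Let $b_w=\mathbf E[g_w]$ be the mean output of the same search on the undamped network. Lemma 4.2(a) gives
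$$\sum_wa_w\le2f_s(A),\qquad f(S)\le f(A)\le\sum_wb_w.$$
By Lemmas 4.2(b) and 3.1,
$$\sum_w\mathbf E_s|W_w|\le2\sum_v\sum_w\Pr\nolimits_s[v\to w,\ A\not\to w]=2\sum_v\big(f_s(A+v)-f_s(A)\big)\le\frac{2n}{K}\mathrm{OPT}^s_K.$$

Let $q_e$ be the damped probability of $e$. The relative entropy of $\mathrm{Bernoulli}(q_e)$ with respect to $\mathrm{Bernoulli}(p_e)$ is
$$\ln(1+q_e(e^s-1))-q_es\le q_e(e^s-1-s)\le q_es^2.$$
Let $H_w$ be the relative entropy of the sequence of answers of the search under $\Pr_s$, with respect to its distribution under $\Pr$. By the chain rule and Lemma 4.2(c),
$$H_w\le s^2\sum_eq_e\Pr\nolimits_s[e\text{ is examined}]\le s^2\,\mathbf E_s|W_w|.$$
Relative entropy does not increase when we retain only the output, and it dominates the squared Hellinger distance. Hence, $(\sqrt{b_w}-\sqrt{a_w})^2\le H_w$, and so $b_w\le2a_w+2H_w$. Sum over $w$ and use $f_s(A)\le f_s(S)+\mathrm{OPT}^s_K$. □

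**Corollary 4.7.** *Let $\eta\in(0,1/2)$, let $L\ge J\ge\eta^{-2}$ be integers, and put*
$$\theta^*=\frac{4}{\eta\,\mathrm{OPT}_L}\Big(1+\frac LJ+\frac{n}{\eta^4J^3}\Big).$$
*For every $\theta\ge\theta^*$, some set $A$ with $|A|\le J$ satisfies $\mathbf E[e^{-\theta R(A)}]<2\eta$.*

*Proof.* Otherwise, Lemma 4.5 gives $\mathrm{OPT}^s_J<1/(\eta\theta)$ for $s=1/(\eta^2J)\le1$. Let $S$ attain $\mathrm{OPT}_L$. Averaging gives $f_s(S)\le(L/J)\mathrm{OPT}^s_J$. Lemma 4.6 then yields $\mathrm{OPT}_L<(\theta^*/\theta)\mathrm{OPT}_L$, a contradiction. □

### 4.3 Our algorithm

Algorithm 1 runs the greedy method on the bounded utility $1-e^{-\theta R}$ at every scale $\theta$.

**Algorithm 1**

1. Set $\eta=\alpha/30$, and sample $\Theta(\eta^{-2}(n+\log\frac1\delta))$ live-edge graphs.
2. For each $\theta\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, let $h_\theta(A)$ be the sample average of $1-e^{-\theta R(A)}$. Compute $A_\theta$ by $K$ greedy steps on $h_\theta$, and *accept* $\theta$ if $h_\theta(A_\theta)\ge1-4\eta$.
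3. Return $A_\theta$ for the smallest accepted $\theta$. If none is accepted, return any $K$-set.

*Proof of Theorem 4.1.* Let $J=\lfloor K/\ln(1/\eta)\rfloor$. If $J<\eta^{-2}$, then $K\le C$. In that case any $K$-set will do, since its CVaR is at least $1\ge\mathrm{OPT}_L/n$.

Assume that $J\ge\eta^{-2}$, and take $\theta^*\ge1/n$ from Corollary 4.7. Since $L/J\le C(1+n/K^3)$, it suffices to show that the output has CVaR at least $1/(4\theta^*)$. This is trivial if $\theta^*>1$, so assume that $\theta^*\le1$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $h_\theta(A)$ is within $\eta$ of its mean. Some tested $\theta$ lies in $[\theta^*,2\theta^*)$. For this $\theta$, Corollary 4.7 and the greedy guarantee [15] give
$$h_\theta(A_\theta)\ge(1-e^{-K/J})\max_{|A|\le J}h_\theta(A)\ge(1-\eta)(1-3\eta)\ge1-4\eta.$$
Hence, the output is $A_\theta$ for some accepted $\theta<2\theta^*$, and it satisfies $\mathbf E[e^{-\theta R(A_\theta)}]\le5\eta$. Markov's inequality gives $\Pr[R(A_\theta)<1/\theta]\le5e\eta\le\alpha/2$. Its CVaR is therefore at least $1/(2\theta)\ge1/(4\theta^*)$. □

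## 5. PORTFOLIOS WITH FEW SEED SETS

We now turn to portfolios of size $m$.

**Theorem 5.1.** *For every network and all $k$ and $m$,*
$$\gamma_m\ge c\min\Big\{1,\frac{(mk)^3}{n}\Big\}\gamma^*\qquad\text{and}\qquad\gamma_m\ge\Big(1-C\sqrt{\frac{\lceil n^{1/3}/k\rceil}{m}}\Big)\gamma^*.$$

We use two constructions. One splits the set from Theorem 4.1 into $m$ parts, and the other samples $m$ sets from an optimal portfolio. The second requires control of very large cascades.

### 5.1 Second moments

**Lemma 5.2.** *Let $L\ge n^{1/3}$ be an integer and let $T\ge\mathrm{OPT}_L$. If $f(B)\le T$, then $\mathbf E[R(B)^2]\le1600\,Tf(B)$.*

*Proof.* We first show that
$$f(B)\le2T\quad\Longrightarrow\quad\mathbf E[R(B)^2]\le1600\,T^2.\tag{3}$$
For $s\in[-1/L,0]$, let $\Phi(s)=\max_{|D|\le L}f_s(B\cup D)$. This function is nonnegative, nonincreasing, and Lipschitz. Apply Lemma 4.6 to the strengthened network at $s=-1/L$, with damping $1/L$. It gives
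$$\Phi(-1/L)\le4\cdot3T+4(1+n/L^3)T\le20T.$$
Hence, at some $s\in(-1/L,0)$, the derivative exists and $-\Phi'(s)\le20TL$.

Let $A=B\cup D$ attain $\Phi(s)$. By (2), we have $\sum_e\mathrm{Cov}_s(R(A),\omega_e)\le20TL$. By Lemma 3.1 applied to $f_s(B\cup\cdot)$, the marginal gains of $f_s$ at $A$ are at most $20T/L$. Monotonicity and Lemma 4.4 with $\theta=0$ and $\eta=1/2$ now give
$$\mathbf E[R(B)^2]\le\mathbf E_s[R(A)^2]\le2(20T)^2+2\cdot\frac{20T}{L}\cdot20TL=1600\,T^2.$$
This proves (3). The implication remains valid after edges are deleted, because deletion does not increase $\mathrm{OPT}_L$.

Now suppose that $f(B)\le T$. Reveal the cascade from $B$ by examining, one at a time, edges from reached vertices to unreached vertices. Let $X_t$ be the conditional mean of $R(B)$ after $t$ steps. Conditionally, $R(B)$ is the spread of the currently reached set in the network without the examined edges. By subadditivity, one step raises $X_t$ by at most $\mathrm{OPT}_1\le T$.

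Stop at the first time $\tau$ at which $X_\tau>T$ or the cascade ends. If $X_\tau>T$, then $X_\tau\le2T$, and (3) bounds the conditional second moment of $R(B)$ by $1600\,T^2\le1600\,TX_\tau$. Otherwise, $R(B)^2=X_\tau^2\le TX_\tau$. The lemma follows from $\mathbf E[X_\tau]=f(B)$. □

### 5.2 Sampling from a portfolio

For the rest of this section, let $L=\max\{k,\lceil n^{1/3}\rceil\}$ and $T=\mathrm{OPT}_L$. Theorem 4.1 gives an $L$-set $A$ with CVaR at least $cT$. By averaging, the uniform portfolio over the $k$-subsets of $A$ returns at least $(k/L)R(A)$ for every $\omega$. Hence,
$$\gamma^*\ge c\,kT/L.\tag{4}$$

**Lemma 5.3.** *Let $\hat\pi$ be the empirical distribution of $m$ independent samples from a portfolio $\pi$. For a constant $C_1\ge1$ depending only on $\alpha$,*
$$\mathbf E_{\hat\pi}\big[\mathrm{CVaR}_\alpha(R(\hat\pi))\big]\ge\mathrm{CVaR}_\alpha(R(\pi))-C_1\sqrt{T\gamma^*/m}.$$

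*Proof.* Let $D$ attain $\mathrm{OPT}_L$. For each $k$-set $S$, write $R(S)=I_S+X_S$, where
$$I_S=|U(S)\cap U(D)|,\qquad X_S=|U(S)\setminus U(D)|.$$
By Lemma 3.1 and (4), we have $\mathbf E[X_S]=f(D\cup S)-f(D)\le kT/L\le C\gamma^*$.

Condition on $U(D)$. The edges of $G-U(D)$ keep their original distribution, and a live path that ends outside $U(D)$ cannot meet $U(D)$. Thus, $X_S$ is the spread of $S\setminus U(D)$ in $G-U(D)$, and its conditional mean is at most $f(S)\le T$. Applying Lemma 5.2 in this subnetwork and then averaging over $U(D)$, we obtain
$$\mathbf E[X_S^2]\le1600\,T\,\mathbf E[X_S]\le CT\gamma^*.\tag{5}$$

Let $Y=R(\pi)$, $Z_1=\sum_S(\pi_S-\hat\pi_S)I_S$, and $Z_2=\sum_S(\pi_S-\hat\pi_S)X_S$. For fixed $\omega$, the variance formula for a sample mean gives
$$\mathbf E_{\hat\pi}[Z_1^2]\le\frac1m\sum_S\pi_SI_S^2\le\frac{R(D)Y}{m},\qquad\mathbf E_{\hat\pi}[Z_2^2]\le\frac1m\sum_S\pi_SX_S^2.$$
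Put $\epsilon=\sqrt{T/(m\gamma^*)}$. The lemma is trivial if $\epsilon>1$. Otherwise, we use
$$R(\hat\pi)=Y-Z_1-Z_2\ge(1-\epsilon)Y-\frac{Z_1^2}{4\epsilon Y}-Z_2.$$
Apply (1) for each $\hat\pi$ and average. By (5) and Jensen's inequality,
$$\mathbf E_{\hat\pi}\big[\mathrm{CVaR}_\alpha(R(\hat\pi))\big]\ge\mathrm{CVaR}_\alpha(Y)-\epsilon\gamma^*-\frac{T}{4\epsilon\alpha m}-\sqrt{\frac{CT\gamma^*}{\alpha m}}.$$
Each subtracted term is $O(\sqrt{T\gamma^*/m})$. □

*Proof of Theorem 5.1.* By (4), we have $T\le C\lceil n^{1/3}/k\rceil\gamma^*$. Lemma 5.3, applied to an optimal portfolio, gives the second inequality.

For the first inequality, suppose that $m\ge16C_1^2T/\gamma^*$. Then, sampling loses at most $\gamma^*/4$ in expectation, and we are done.

Otherwise, $T/m>\gamma^*/(16C_1^2)$. Apply Theorem 4.1 with $K=\min\{mk,n\}\ge k$. It gives a set $A$ with
$$\mathrm{CVaR}_\alpha(R(A))\ge c\min\{1,(mk)^3/n\}\,T.$$
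Cover $A$ by $m$ sets of size $k$, not necessarily distinct, and give each of them weight $1/m$. This portfolio returns at least $R(A)/m$ for every $\omega$, which proves the claim. □

**Remark 5.4.** For monotone submodular objectives with values in $[0,1]$, a portfolio whose expected CVaR is at least $1-1/e$ times the optimum, minus $\zeta$, can be computed in time polynomial in $n$ and $1/\zeta$ [22; 19, Theorem 6]. Apply this to $R/n$ with $\zeta=\epsilon/(2n)$, and sample from the result. This gives, in polynomial time, $O(\epsilon^{-2}\lceil n^{1/3}/k\rceil)$ sets with expected CVaR at least $(1-1/e-\epsilon)\gamma^*$. For a prescribed $m$, take $\epsilon=1/10$ and choose between sampling and splitting by a fair coin. This attains the first bound of Theorem 5.1 in expectation.

## 6. TIGHTNESS

In this section, we prove two matching negative results.

**Theorem 6.1.** *For all $n$, $k$, and $m$, some network on $n$ vertices satisfies $\gamma_m\le C\min\{1,(mk)^3/n\}\gamma^*$.*

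**Theorem 6.2.** *Fix a rational $a\in(0,1/3)$. On instances with $k=\Theta(n^a)$, it is NP-hard to approximate $\gamma_1$ within a factor of $n/(k^3\log^7n)$.*

### 6.1 A barely supercritical network

For $N\ge2$ and $\xi\in(0,1]$, let $G_{N,\xi}$ be the complete digraph on $N$ vertices with all edge probabilities equal to $p=(1+\xi)/N$. A forward search examines at most one orientation of each pair. Hence, for a fixed $S$, the set $U(S)$ is distributed as the union of the components that meet $S$ in the undirected random graph $G(N,p)$.

**Lemma 6.3 ([5, 9, 13]).** *If $\xi^3N\to\infty$, then with probability $1-o(1)$ the largest component of $G(N,p)$ has at least $\xi N/2$ vertices. If also $\xi\to0$, then with probability $1-o(1)$ it has $(2+o(1))\xi N$ vertices and every other component has $O(\xi^{-2}\log N)$ vertices.*

**Lemma 6.4.** *In $G_{N,\xi}$, for every vertex $v$ and $\theta\in(0,1]$, we have $\mathbf E[1-e^{-\theta R(v)}]\le4\xi+\sqrt{8\theta}$.*

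*Proof.* The variable $R(v)$ is stochastically dominated by the total progeny $Z$ of a branching process with offspring distribution $\mathrm{Bin}(N,p)$. Let $q=\mathbf E[1-e^{-\theta Z}]$. Then,
$$e^\theta(1-q)=(1-pq)^N\ge\Big(1-\frac{(1+\xi)q}{2}\Big)^2\ge1-q-\xi q+\frac{q^2}4.$$
Thus, $q^2/4-\xi q\le e^\theta-1\le2\theta$, which gives the claim. □

*Proof of Theorem 6.1.* Let $\xi=(1-\alpha)/(16mk)$. We may assume that $\xi^3n$ exceeds a large constant depending on $\alpha$, since otherwise the claim follows from $\gamma_m\le\gamma^*$. We use the network $G_{n,\xi}$.

Let $\pi$ have size at most $m$, and put $x_v=\sum_{S\ni v}\pi_S$. At most $mk$ of these numbers are positive, they sum to $k$, and $R(\pi)\le\sum_vx_vR(v)$. Take $\theta=(1-\alpha)^2/(128mk^2)$. The subadditivity of $1-e^{-z}$, Lemma 6.4, and the Cauchy–Schwarz inequality give
$$\mathbf E[1-e^{-\theta R(\pi)}]\le\sum_{v:x_v>0}\big(4\xi+\sqrt{8\theta x_v}\big)\le4\xi mk+k\sqrt{8\theta m}=\frac{1-\alpha}2.$$
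Hence, $\Pr[R(\pi)\ge1/\theta]<1-\alpha$, and $\gamma_m\le1/\theta\le Cmk^2$.

On the other hand, let $K=\lceil(2/\xi)\ln(4/\alpha)\rceil$, so that $k\le K\le n$. By Lemma 6.3 and symmetry, any $K$-set $A$ satisfies
$$\Pr[R(A)<\xi n/2]\le\alpha/4+(1-\xi/2)^K\le\alpha/2.$$
The uniform portfolio over the $k$-subsets of $A$ shows that
$$\gamma^*\ge\frac kK\cdot\frac{\xi n}4\ge\frac{cn}{m^2k}.$$
Dividing the two estimates completes the proof. □

### 6.2 Hardness for a single seed set

*Proof of Theorem 6.2.* Feige [10] showed that it is NP-hard to distinguish set systems in which $k_0$ sets cover all elements from those in which any $k_0$ sets cover at most a $2/3$ fraction. We may assume that every element lies in some set. Let $\sigma$ be the number of sets plus the number of elements. Take $\sigma$ disjoint copies of the system, and put $k=\sigma k_0$.

In a yes-instance, $k$ sets cover all elements. In a no-instance, any choice of $k$ sets gives at most $4k_0/3$ sets to each of at least a quarter of the copies. By averaging, at most an $8/9$ fraction of such a copy is covered. Thus, at most a $35/36$ fraction of all elements is covered.

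Fix a rational $\lambda$ with $e^{-\lambda}<\alpha<e^{-35\lambda/36}$. Let $N=\lceil k^{1/a}\rceil$ and $\xi=1/(k\lceil\log N\rceil)$, so that $\xi\to0$ and $\xi^3N\to\infty$. Let $\ell$ be the total number of elements. The network consists of:

- a vertex for each set and each element, with an edge of probability $1$ from each set to each of its elements;
- a *core* $G_{N,\xi}$;
- an edge of probability $q=\lambda/(2\xi N\ell)$ from each element to each core vertex.

It has $n\le N+k^2$ vertices, so $k=\Theta(n^a)$.

Fix a $k$-set $S$, and let $y$ be the fraction of elements that it activates. In a no-instance, $y\le35/36$, because a seeded element can be replaced by a set containing it. Let $B$ consist of the core vertices that are seeded or activated directly by an element. This set is independent of the core edges, and $\mathbf E|B|\le k+\lambda/(2\xi)=O(1/\xi)$.

Represent the spread in the core by the components of $G(N,p)$ that meet $B$. As $k\xi\to0$, the largest component contains a seed with probability $o(1)$. By Lemma 6.3, the probability that $B$ misses this component is
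$$(1-q)^{y\ell(2+o(1))\xi N}+o(1)=e^{-\lambda y}+o(1).$$
In a yes-instance, we can achieve $y=1$. Since $e^{-\lambda}<\alpha$, this gives $\gamma_1=\Omega(\xi N)$.

Now suppose that $y\le35/36$. Let $t=\xi^{-2}\log^2N$, and let $Q_v$ be the size of the component of $v$. With probability at least $e^{-35\lambda/36}-o(1)$, every component that meets $B$ has at most $t$ vertices, and then
$$R(S)\le k^2+\sum_{v\in B}\min\{Q_v,t\}.$$
Lemma 6.4 gives $\mathbf E[\min\{Q_v,t\}]\le2t\,\mathbf E[1-e^{-Q_v/t}]=O(\xi t)$. The sum therefore has mean $O(t)$ and exceeds $t\log N$ with probability $o(1)$. Since $e^{-35\lambda/36}>\alpha$, we obtain $\mathrm{CVaR}_\alpha(R(S))=O(t\log N)$.

The ratio between the two cases is $\Omega(\xi^3N/\log^3N)=\Omega(n/(k^3\log^6n))$, which proves the theorem. □

## 7. CONCLUSIONS

We determined, up to constants depending on $\alpha$, how much CVaR can be lost by restricting an influence portfolio to $m$ seed sets. The answer depends on $m$ and $k$ only through the total number $mk$ of seeds, and the guaranteed fraction grows as the cube of that number until it reaches about $n^{1/3}$. The same analysis determines the approximability of the CVaR of a single seed set for $k=\Theta(n^a)$, up to polylogarithmic factors.

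These are worst-case statements, and we did not optimize the constants. In the positive results they are polynomial in $1/\alpha$, and it would be useful to know whether a polylogarithmic dependence suffices. Another question is the corresponding law for the linear threshold model, whose edges are not independent.
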